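# Boundary Effects in Surrogate-Based Density Estimation: Sharp $L^q$ Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in C^{m+1}([0,1]^d)$ have a nonvanishing gradient, where $d,m\ge2$, and let $\alpha$ be uniformly distributed. According to the published error bound, a spline surrogate built from $N$ grid values of $f$ recovers the density of $f(\alpha)$ at the rate $N^{-m/d}$ in $L^q$, for every $1\le q<\infty$. We show that this bound fails whenever $q>1+1/m$, because of the boundary of the cube. We then find the best possible worst-case rate $N^{-\gamma}$ over functions with bounded $C^{m+1}$ norm and gradient bounded away from zero. On tensor grids $\Lambda^d$, $\gamma=\min\{\frac md,\frac{m+1}{qd}\}$. For arbitrary deterministic sampling, $\gamma=\min\{\frac md,\frac{m+1}{q(d-1)}\}$. Adaptively chosen linear measurements exactly double the first term and leave the second unchanged. For arcsine inputs, the boundary limits the rate even in $L^1$. Finally, for uniform inputs we find the optimal exponent of randomized sampling. For $q<2$, its boundary term changes form at the Morse–Sard threshold $m+1=d-1$.

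## 1. Introduction

When the parameters $\alpha$ of a model are uncertain, its output $f(\alpha)$ is a random variable, and one often needs its probability density function (PDF) $p_f$. Each evaluation of $f$ may require solving a differential equation. It is therefore common to fit a cheap surrogate $s$ to $N$ evaluations and to report $p_s$.

Ditkowski, Fibich and Sagiv [5] gave a quantitative analysis of this procedure. Their Theorem 5.3 concerns a uniform input on $[0,1]^d$, a function $f\in C^{m+1}$ without critical points, and its tensor-product spline interpolant $s$ of degree $m$ and spacing $h\asymp N^{-1/d}$. It states that
$$\|p_f-p_s\|_q\le Kh^m,\qquad 1\le q<\infty. \tag{1.1}$$
In this paper we ask how far (1.1) can be improved. The answer depends on $q$. For large $q$, the bound is false, and no deterministic method attains it.

What can go wrong when the gradient does not vanish? Write $\alpha=(\alpha_1,\alpha')$ and let $f=\alpha_1+H(\alpha')$. Then $|\nabla f|\ge1$ for any smooth $H$, and
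$$p_f(y)=\big|\{\alpha' : y-1\le H(\alpha')\le y\}\big|. \tag{1.2}$$
Thus $p_f$ contains the distribution function of the restriction of $f$ to a face of the cube. That restriction can be arbitrarily degenerate. Every plateau of $H$ produces a jump in $p_f$, and misplacing a jump by $\epsilon$ costs about $\epsilon^{1/q}$ in $L^q$. So the $d$-dimensional problem contains a degenerate $(d-1)$-dimensional one.

Our main result, Theorem 5.1, shows that for $d,m\ge2$ the optimal worst-case error is $N^{-\gamma}$, where $\gamma$ is the smaller of an interior exponent and a boundary exponent. For uniform inputs, these are:

| Deterministic measurements | Interior | Boundary |
|---|---|---|
| values on a tensor grid $\Lambda^d$ | $m/d$ | $\frac{m+1}{qd}$ |
| values at adaptively chosen points | $m/d$ | $\frac{m+1}{q(d-1)}$ |
| adaptively chosen linear functionals | $2m/d$ | $\frac{m+1}{q(d-1)}$ |

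For any sequence of methods, a single function $f$ already rules out a better exponent (Theorem 5.2). For example, (1.1) fails in $L^2$ for not-a-knot cubic splines in every dimension $d\ge2$. Refining the samples near the boundary restores the $L^2$ rate $N^{-3/d}$ when $d\le3$. When $d\ge4$, no deterministic choice of values, derivatives or expansion coefficients restores it.

The paper is organized as follows. Sec. 2 defines the problem and Sec. 3 reviews earlier work. Sec. 4 gives a polynomial counterexample to (1.1) and a corrected bound. Sec. 5 presents the optimal deterministic algorithms and the matching lower bounds. Sec. 6 treats randomized sampling, and Sec. 7 concludes. The longer proofs are in the appendices.

## 2. Settings and computational goals

Throughout, $d,m\ge2$ are integers, $r=m+1$, $1\le q<\infty$, and $\Omega=[0,1]^d$. The input $\alpha$ has the symmetric Beta density
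$$c(\alpha)=Z^{-1}\prod_{i=1}^d\big(\alpha_i(1-\alpha_i)\big)^\beta,\qquad -\frac1q<\beta\le0,$$
where $Z$ is a normalizing constant. The uniform law has $\beta=0$. The arcsine (Chebyshev) law has $\beta=-\frac12$ and is allowed for $q<2$. We set
$$\sigma:=\beta+\frac1q\in(0,1].$$
The quantity of interest belongs to
$$\mathcal F=\Big\{f\in C^r(\Omega):\ \|f\|_{C^r}\le2,\ \ |\nabla f|\ge\tfrac12\Big\},$$
where $\|f\|_{C^r}$ is the largest supremum norm of a partial derivative $D^jf$ of order $j\le r$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,m,q,\beta$.

A *method* $A_N$ makes at most $N$ measurements of $f$ and maps the results to a function $A_Nf\in L^q(\mathbb R)$. This map is arbitrary and need not involve a surrogate. As in [5], only the measurements are counted. We distinguish three classes of deterministic methods:

1. **grid:** the values of $f$ on a prescribed grid $\Lambda^d$, where $\Lambda\subset[0,1]$ need not be uniform.
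2. **pts:** values of $f$ at arbitrary points, each of which may depend on the previous results.
3. **lin:** arbitrary continuous linear functionals on $C^r(\Omega)$, each of which may depend on the previous results.

For each class, the goal is to find the order of
$$E_N=\inf_{A_N}\ \sup_{f\in\mathcal F}\|p_f-A_Nf\|_q .$$

## 3. Review of existing results

### 3.1. Densities of surrogate models

Butler, Jakeman and Wildey [3], and Butler, Wildey and Zhang [4], proved convergence of surrogate densities under boundedness and equicontinuity assumptions on those densities. Sagiv [16] bounded Wasserstein distances between the output laws. Other approaches use multilevel Monte Carlo [7], or preintegration and quasi-Monte Carlo [6].

The closest works are [5] and [17]. Besides (1.1), [5, Corollary 5.5] states that the $L^q$ density error of a general surrogate has the order of its $C^1$ error. Sagiv [17] applies this statement to Legendre expansions. His Theorem 4 mentions a small exceptional set of output values, but retains the same rate for every finite $q$. His Theorem 2 accounts for the mismatch between the ranges of $f$ and its surrogate when $d=q=1$.

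We know of no earlier determination of the boundary exponents, or of the optimal rate for linear measurements. Our results agree with the $L^1$ rate of [5] for uniform inputs, and do not concern $d=1$.

### 3.2. Tools

Lower bounds by hidden bumps and by averaging go back to Bakhvalov [1]; see also [12]. The extreme-point argument in Appendix C is standard for Gelfand widths [14]. The integration by parts in Appendix A is the finite-dimensional form of a basic formula of Malliavin calculus [13].

Oversampling near the boundary is used, for a different reason, in kernel approximation [8]. Algorithm 5.2 resembles one-step corrections in statistics [2] and the use of integral information for differential equations [10]. Appendix D uses multilevel sampling in the manner of Heinrich [9], and a nested staircase in the tradition of Whitney [18] and Yomdin [19].

## 4. Density estimation near the boundary

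### 4.1. A counterexample

For a uniform input, the PDFs of $\alpha_1$ and $\alpha_1+\epsilon$ differ by $(2\epsilon)^{1/q}$ in $L^q$. Hence no bound that is linear in the $C^1$ error can hold for $q>1$. Interpolation does not remove this effect, even for polynomials.

**Lemma 4.1.** *Let $\beta=0$ and $f(\alpha)=\alpha_1+(\alpha_2-\frac12)^4$. Let $s$ be its clamped or not-a-knot cubic tensor-product spline interpolant on the uniform grid of spacing $h=1/n$. For all large odd $n$,*
$$\|p_f-p_s\|_q\ge\tfrac1{128}\,h^{1+4/q}.$$
*In particular, (1.1) fails for this $f$ when $m=3$ and $q>2$.*

*Proof.* We have $s=\alpha_1+S(\alpha_2)$, where $S$ is the cubic spline interpolant of $(t-\frac12)^4$. In the clamped case,
$$S(t)=(t-\tfrac12)^4-h^4u^2(1-u)^2,$$
where $u$ is the fractional part of $t/h$. Indeed, this function is $C^2$ and piecewise cubic, and it has the correct values and slopes at all nodes. Since $n$ is odd,
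$$S(\tfrac12+hz)=h^4\big(\tfrac12z^2-\tfrac1{16}\big)\le-\tfrac1{32}h^4,\qquad |z|\le\tfrac14 .$$

The not-a-knot spline differs from the clamped one by a spline that vanishes at the nodes and has bounded end slopes. The nodal slopes of this difference satisfy $\mu_{j-1}+4\mu_j+\mu_{j+1}=0$, so they decay geometrically away from the endpoints. The difference is therefore exponentially small in $n$ on the middle cell.

In both cases, $S\le-h^4/64$ on an interval of length $h/2$. By (1.2), $p_s\ge h/2$ on $(-h^4/64,0)$, whereas $p_f=0$ there. $\square$

*Remark.* The proof of (1.1) in [5, Appendix H, Step 2] matches the level sets of $s$ and $f$ along short segments parallel to the axes. Near $\partial\Omega$, these segments may leave $\Omega$. In Lemma 4.1, $s$ has level sets for which the corresponding level sets of $f$ are empty.

### 4.2. Accuracy of surrogate-based density estimation

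Fix $\kappa,B>0$. We call $g\in C^1(\Omega)$ *regular* if $|\nabla g|\ge\kappa$, the gradient $\nabla g$ is Lipschitz, and the first and second derivatives of $g$ are bounded by $B$.

**Theorem 4.2.** *Suppose that $g+te$ is regular for all $t\in[0,1]$, and that $\|e\|_\infty\le\epsilon\le1$. Then*
$$\|p_{g+e}-p_g\|_q\le K\big(\|c\,\nabla e\|_{L^q(\Omega)}+\epsilon^\sigma\big),$$
*where $K$ depends only on $d,q,\beta,\kappa,B$.*

*Proof.* See Appendix A. $\square$

Since $c\in L^q(\Omega)$, we obtain the corrected form of (1.1).

**Corollary 4.3.** *Let $f\in C^{m+1}(\Omega)$ have a nonvanishing gradient, and let $\|D^j(f-s_h)\|_\infty=O(h^{m+1-j})$ for $j=0,1,2$. Then*
$$\|p_f-p_{s_h}\|_q=O\big(h^{\min\{m,\,(m+1)\sigma\}}\big),\qquad h\to0 .$$

The hypothesis is the standard error bound for tensor-product splines of degree $m\ge3$; see [5, Theorem 5.1].

## 5. Optimal deterministic methods

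The term $\epsilon^\sigma$ comes from the boundary, which suggests sampling more densely there. Let $\delta(\alpha)=\operatorname{dist}(\alpha,\partial\Omega)$. For $0<\rho\le1$, fix a smooth cutoff $\chi^\rho:\Omega\to[0,1]$ with
$$\chi^\rho=1\ \text{ if }\delta\le\rho,\qquad \chi^\rho=0\ \text{ if }\delta\ge2\rho,\qquad |D^j\chi^\rho|\lesssim\rho^{-j}\quad(j\le r+1),$$
and write $\chi_k=\chi^{2^{-k}}$.

Divide $\Omega$ into cubes $Q$ of side $2^{-k}$, the *cells of level $k$*. Let $\{\varphi_Q\}$ be a smooth partition of unity on $\Omega$, with $\varphi_Q$ supported in the concentric cube of side $3\cdot2^{-k}$ and $|D^j\varphi_Q|\lesssim2^{kj}$. Let $\pi_Qf$ be the polynomial of degree $m$ in each variable that interpolates $f$ at the $(m+1)^d$ equispaced points of $Q$. Define
$$S_kf=\sum_Q\varphi_Q\,\pi_Qf .$$

> **Algorithm 5.1 (Boundary-refined estimation).** Choose $h=2^{-k_0}\asymp N^{-1/d}$ and $b=2^{-k_1}\asymp N^{-1/(d-1)}$, with $k_0<k_1$.
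>
> 1. Sample $f$ and form $\displaystyle s=S_{k_0}f+\sum_{k=k_0+1}^{k_1}\chi_k\,(S_kf-S_{k-1}f)$.
> 2. Return $p_s$.

The $k$-th correction needs $O(2^{k(d-1)})$ values, so the algorithm uses $O(h^{-d}+b^{1-d})$ values, at points that do not depend on $f$. We choose the constants so that this number is at most $N/2$ for large $N$.

We can also write $s=\sum_{k=k_0}^{k_1}\omega_kS_kf$, where
$$\omega_{k_0}=1-\chi_{k_0+1},\qquad \omega_k=\chi_k-\chi_{k+1}\ \ (k_0<k<k_1),\qquad \omega_{k_1}=\chi_{k_1}.$$
Since $\sum_k\omega_k=1$, the residual splits into an interior part and a boundary part:
$$f-s=e^\circ+e^\partial,\qquad e^\circ=\sum_{k_0\le k<k_1}\omega_k(f-S_kf),\qquad e^\partial=\omega_{k_1}(f-S_{k_1}f). \tag{5.1}$$
With linear measurements, the first-order effect of $e^\circ$ on the density can be measured directly.

> **Algorithm 5.2 (Level-set correction).**
>
> 1. Construct $s$ by Algorithm 5.1.
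> 2. Divide $[-3,3]$ into $n\asymp N$ equal intervals, with $mn+1\le N/2$. At $m+1$ equispaced points $y$ of each closed interval, measure
> $$w(y)=\int_{s^{-1}(y)}\frac{e^\circ c}{|\nabla s|}\,d\mathcal H^{d-1},$$
> where $\mathcal H^{d-1}$ is surface measure.
> 3. Return $p_s-(Iw)'$, where $Iw$ is the piecewise polynomial interpolant of degree $m$.

Once the level sets of $s$ are fixed, each $w(y)$ is a linear functional of $f$, by (5.1).

We can now state the main result.

**Theorem 5.1.** *In the settings of Sec. 2,*
$$E_N^{\rm grid}\asymp N^{-\min\left\{\frac md,\ \frac{(m+1)\sigma}{d}\right\}},\qquad E_N^{\rm pts}\asymp N^{-\min\left\{\frac md,\ \frac{(m+1)\sigma}{d-1}\right\}},\qquad E_N^{\rm lin}\asymp N^{-\min\left\{\frac{2m}d,\ \frac{(m+1)\sigma}{d-1}\right\}}.$$
*These rates are attained by the PDF of $S_{k_0}f$, by Algorithm 5.1, and by Algorithm 5.2, respectively.*

*Proof.* See Appendices B and C. $\square$

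The constant in (1.1) may depend on $f$, so a worst-case lower bound does not by itself contradict it. The next result does.

**Theorem 5.2.** *Let $(A_N)$ be a sequence of methods in one of the three classes, and let $\gamma$ be the exponent of that class in Theorem 5.1. For any positive sequence $t_N\to0$, there is a single $f\in\mathcal F$ such that*
$$\|p_f-A_Nf\|_q\ge t_NN^{-\gamma}\qquad\text{for infinitely many }N.$$

*Proof.* See Appendix C. $\square$

Taking $t_N=1/\log(N+1)$ and comparing exponents gives the following.

**Corollary 5.3.** *Let $\beta=0$. A sequence of grid methods with error $O(N^{-m/d})$ for every $f\in\mathcal F$ exists if and only if $q\le\frac{m+1}m$. For point values or linear measurements, such a sequence exists if and only if $q\le\frac{(m+1)d}{m(d-1)}$.*

*Remark.* For the arcsine law and $q=1$ we have $\sigma=\frac12$. Its total-variation rates therefore equal the $L^2$ rates of the uniform law. Clustering $\Lambda$ near the endpoints, as Gauss grids do, cannot improve the grid exponent, because the extra resolution is needed *along* the faces.

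## 6. Randomized sampling

A randomized method is a random choice of a method in the class **pts**, with the usual measurability assumptions. Let
$$E_N^{\rm ran}=\inf_{A_N}\sup_{f\in\mathcal F}\mathbb E\|p_f-A_Nf\|_q.$$

**Theorem 6.1.** *Let $\beta=0$ and $\lambda=\frac{m+1}{d-1}$, and define*
$$\theta=\begin{cases}\frac12+\frac\lambda q,& q\ge2,\\[2pt] \frac12+\frac\lambda2,& q<2,\ \lambda\le1,\\[2pt] 1+\frac{\lambda-1}q,& q<2,\ \lambda\ge1.\end{cases}$$
*Unless $q<2$ and $\lambda=1$,*
$$E_N^{\rm ran}\asymp N^{-\min\left\{\frac12+\frac{2m-1}{2d},\ \theta\right\}}.$$
*If $q<2$ and $\lambda=1$, the upper bound still holds, and the lower bound holds up to a power of $\log N$.*

*Proof.* See Appendix D. $\square$

Here $\theta$ is the boundary exponent. For $q\ge2$, the hard functions are nearly constant on a face. For $q<2$, they have plateaus on a face at as many different heights as their smoothness allows. This explains the threshold $\lambda=1$, which is that of the Morse–Sard theorem in $d-1$ variables. For $m=3$ and $d\ge6$, the boundary determines the randomized rate even in $L^1$.

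## 7. Discussion

The table compares the optimal exponents for $m=3$ and a uniform input. An asterisk marks those determined by the boundary.

| | claimed in (1.1) | grid | pts | lin | ran |
|---|---|---|---|---|---|
| $d=2,\ q=1$ | $3/2$ | $3/2$ | $3/2$ | $3$ | $7/4$ |
| $d=2,\ q=2$ | $3/2$ | $1^*$ | $3/2$ | $2^*$ | $7/4$ |
| $d=9,\ q=1$ | $1/3$ | $1/3$ | $1/3$ | $1/2^*$ | $3/4^*$ |
| $d=9,\ q=2$ | $1/3$ | $2/9^*$ | $1/4^*$ | $1/4^*$ | $3/4^*$ |

These are worst-case exponents, and a particular $f$ may be easier. Algorithm 5.2 shows what linear information can achieve; we do not claim that its measurements are cheap in applications.

Two questions remain open. The first is the optimal rate for linear measurements that are fixed in advance, such as polynomial chaos coefficients. Algorithm 5.2 adapts once, so our results only place that exponent between those of **pts** and **lin**. The second is the randomized rate for $\beta<0$.

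## Appendix A. Proof of Theorem 4.2

In this appendix, constants may also depend on $\kappa$ and $B$. For a regular $g$ and $u\in L^1(\Omega)$, let $P_gu$ be the density of the pushforward of $u\,d\alpha$ by $g$:
$$\int_{\mathbb R}\psi\,P_gu\,dy=\int_\Omega\psi(g)\,u\,d\alpha,\qquad\psi\in C_c^\infty(\mathbb R).$$
Thus $p_g=P_gc$.

**Lemma A.1.** *Let $g$ be regular and $1\le p\le\infty$. If $u\in L^p(\Omega)$ vanishes outside a cube of side $\ell$, then*
$$\|P_gu\|_p\lesssim\ell^{(d-1)(1-1/p)}\|u\|_p.$$

*Proof.* Divide $\Omega$ into $O(1)$ cubes, on each of which some $|\partial_ig|$ is at least $\kappa/(2\sqrt d)$. On a segment parallel to the $i$-th axis in such a cube, $g$ is monotone, and the pushforward of $u$ has density $(u/|\partial_ig|)\circ g^{-1}$. Its $L^p$ norm is at most a constant times the $L^p$ norm of $u$ on the segment. Integrate over the other $d-1$ variables, which range over a set of measure at most $\ell^{d-1}$, and apply the Minkowski and Hölder inequalities. $\square$

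Let $v_g=\nabla g/|\nabla g|^2$ and $L_gu=\operatorname{div}(uv_g)$. Since $\psi'(g)=v_g\cdot\nabla(\psi(g))$, integration by parts gives
$$(P_gu)'=P_gL_gu \tag{A.1}$$
for every Lipschitz $u$ that vanishes near $\partial\Omega$.

Suppose that $g_t=g+te$ is regular for $t\in[0,1]$, and that $eu$ is Lipschitz and vanishes near $\partial\Omega$. Integrating $\psi(g+e)-\psi(g)=\int_0^1\psi'(g_t)e\,dt$ against $u$ and using (A.1) gives, in the sense of distributions,
$$P_{g+e}u-P_gu=-\int_0^1P_{g_t}L_{g_t}(eu)\,dt. \tag{A.2}$$
If in addition $g,e\in C^3$ and $e^2u\in C^2$, the second-order Taylor formula gives
$$P_{g+e}u-P_gu+\big(P_g(eu)\big)'=\int_0^1(1-t)\,P_{g_t}L_{g_t}^2(e^2u)\,dt. \tag{A.3}$$

The input density satisfies
$$\|c\,\mathbf 1_{\delta\le2\rho}\|_q\lesssim\rho^\sigma,\qquad \|\nabla c\,\mathbf 1_{\delta\ge\rho}\|_q\lesssim\rho^{\sigma-1},\qquad |D^jc|\lesssim c\,\delta^{-j}\quad(j\le r). \tag{A.4}$$
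The first bound follows from $\int_0^{2\rho}t^{\beta q}dt\asymp\rho^{\sigma q}$. The second is trivial if $\beta=0$. Otherwise $\sigma<1$, and it follows from $|\partial_ic|\lesssim c/\min\{\alpha_i,1-\alpha_i\}$ and $\int_\rho^1t^{(\beta-1)q}dt\lesssim\rho^{(\sigma-1)q}$. The third follows by differentiation.

Now write $c=c\chi^\epsilon+u$, where $u=c(1-\chi^\epsilon)$. By Lemma A.1 and (A.4), both $P_g(c\chi^\epsilon)$ and $P_{g+e}(c\chi^\epsilon)$ have $L^q$ norm $O(\epsilon^\sigma)$. For the remaining part,
$$|L_{g_t}(eu)|\lesssim c|\nabla e|+\epsilon c+\epsilon|\nabla c|\mathbf 1_{\delta\ge\epsilon}+c\,\mathbf 1_{\delta\le2\epsilon}.$$
The last three terms have $L^q$ norm $O(\epsilon^\sigma)$. The theorem follows from (A.2) and Lemma A.1. $\square$

Appendix D needs a local version.

**Lemma A.2.** *Let $\beta=0$ and $\rho\le1$, and let $g+te$ be regular for $t\in[0,1]$. Suppose that $e$ vanishes outside a cube $Q^*$ of side $3\rho$, with $|e|\lesssim\rho^r$ and $|\nabla e|\lesssim\rho^m$. Then*
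$$\|p_{g+e}-p_g\|_p\lesssim\rho^{d-1+r/p},\qquad 1\le p<\infty.$$
*If $e$ also vanishes near $\partial\Omega$, then $\|p_{g+e}-p_g\|_\infty\lesssim\rho^{d-1+m}$.*

*Proof.* Only $Q^*$ contributes to the difference. Repeat the preceding argument with $\mathbf 1_{Q^*}$ in place of $c$ and $\epsilon=\rho^r$. Here $eu=e(1-\chi^\epsilon)$ is still Lipschitz. The functions that are pushed forward vanish outside $Q^*$, and their $L^p$ norms are
$$O\big((\epsilon\rho^{d-1})^{1/p}+\rho^{m+d/p}\big)=O\big(\rho^{(r+d-1)/p}\big).$$
Lemma A.1 gives the first bound. The second follows from (A.2) with $u=1$ and Lemma A.1 with $p=\infty$. $\square$

## Appendix B. Proof of the upper bounds in Theorem 5.1

By Lemma A.1, $\|p_f\|_q\lesssim1$ on $\mathcal F$, so we may assume that $N$ is large.

**Step 1: the surrogate.** Fix $\alpha$, and let $T$ be the Taylor polynomial of $f$ of degree $m$ at $\alpha$. We have $S_kT=T$, and $|f-T|\lesssim2^{-kr}$ at the nodes that affect $S_kf$ near $\alpha$. By scaling,
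$$|D^j(S_kf-T)(\alpha)|\lesssim2^{-k(r-j)},\qquad j\le r+1. \tag{B.1}$$
Hence
$$\|D^j(f-S_kf)\|_\infty\lesssim2^{-k(r-j)},\qquad j\le r. \tag{B.2}$$
The function $S_{k_0}f$ uses the uniform grid of spacing $h/m$. By Theorem 4.2, its density error is $O(h^m+h^{r\sigma})$. This proves the bound for grids.

On $\operatorname{supp}\omega_k$ we have $\delta\ge2^{-k-1}$ if $k<k_1$, and $\delta\le2^{1-k}$ if $k>k_0$. So the supports of $\omega_k$ and $\omega_l$ are disjoint when $|k-l|>2$. From (B.1) and $s-T=\sum_l\omega_l(S_lf-T)$, we get
$$\|s\|_{C^r}\lesssim1,\qquad |D^{r+1}s|\lesssim2^k\quad\text{on }\operatorname{supp}\omega_k. \tag{B.3}$$
For $k<k_1$ and $j\le r$, the bounds (B.2) and (A.4) give
$$|D^j(e^\circ c)|\lesssim c\,2^{-k(r-j)},\qquad |D^j((e^\circ)^2c)|\lesssim c\,2^{-k(2r-j)}\qquad\text{on }\operatorname{supp}\omega_k. \tag{B.4}$$
Both $e^\circ$ and $e^\partial$ are $O(h)$ in $C^2$, because $r\ge3$. Therefore all the functions $s+te^\circ$ and $s+e^\circ+te^\partial$, $t\in[0,1]$, are regular with $\kappa=\frac14$ and $B=3$, and take values in $[-3,3]$.

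**Step 2: Algorithm 5.1.** The function $e^\partial$ is supported in $\{\delta\le2b\}$, with $|e^\partial|\lesssim b^r$ and $|\nabla e^\partial|\lesssim b^m$. By Theorem 4.2, (A.4), and $\sigma\le1$,
$$\|p_f-p_{s+e^\circ}\|_q\lesssim b^{m+\sigma}+b^{r\sigma}\lesssim b^{r\sigma}. \tag{B.5}$$
The function $e^\circ$ vanishes near $\partial\Omega$. So (A.2) with $u=c$, (B.4) and Lemma A.1 give $\|p_{s+e^\circ}-p_s\|_q\lesssim h^m$. The total error is $O(h^m+b^{r\sigma})$, as claimed.

**Step 3: Algorithm 5.2.** By the co-area formula, $w=P_s(e^\circ c)$. For fixed $s$, (A.1) and Lemma A.1 with $p=\infty$ show that $f\mapsto w$ is a bounded linear map from $C^r(\Omega)$ to the bounded Lipschitz functions. The measurements are therefore admissible.

By (A.3), (B.4) and Lemma A.1,
$$\|p_{s+e^\circ}-p_s+w'\|_q\lesssim h^{2r-2}=h^{2m}. \tag{B.6}$$

It remains to recover $w'$. Iterating (A.1) gives $w^{(r)}=P_sL_s^r(e^\circ c)$. The function $L_s^r(e^\circ c)$ is a sum of terms
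$$D^j(e^\circ c)\,D^{j_1}v_s\cdots D^{j_r}v_s,\qquad j+j_1+\dots+j_r=r,$$
where each $v_s$ stands for one of its components. By (B.3), the derivatives of $v_s$ of order less than $r$ are bounded. A derivative of order $r$ is $O(2^k)$ on $\operatorname{supp}\omega_k$, but it occurs only when $j=0$, and then the first factor is $O(c\,2^{-kr})$. Hence $|L_s^r(e^\circ c)|\lesssim c$, and so $\|w^{(r)}\|_q\lesssim1$.

The standard estimate for piecewise polynomial interpolation now gives
$$\|w'-(Iw)'\|_q\lesssim n^{-m}\|w^{(m+1)}\|_q\lesssim N^{-m}\le N^{-2m/d}.$$
Together with (B.5) and (B.6), this proves the bound for linear measurements. $\square$

## Appendix C. Proof of the lower bounds in Theorem 5.1, and of Theorem 5.2

Let $f_0(\alpha)=\alpha_1$. Then $f_0+e\in\mathcal F$ whenever $\|e\|_{C^r}\le\frac12$. All PDFs of functions in $\mathcal F$ are supported in $[-2,2]$, so their $L^q$ distances dominate their $L^1$ distances up to a constant.

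For a cube $Q$ in $\mathbb R^{d-1}$ or $\mathbb R^d$, let $\phi_Q$ be a fixed smooth bump rescaled to $Q$. It takes values in $[0,1]$, is supported in the interior of $Q$, and equals $1$ on the concentric cube of half the side.

**Lemma C.1.** *Let $R\subset[0,1]^{d-1}$ be a cube, let $0<a\le\frac12$, and let $n\ge1$ linear functionals be given. In each case below, there is a smooth $e$ that is annihilated by the functionals, vanishes outside $[0,1]\times R$, and satisfies*
$$\|e\|_{C^r}\le a,\qquad \|p_{f_0+e}-p_{f_0}\|_q\ge K(R,a)\,n^{-\gamma},$$
*where $K(R,a)>0$ does not depend on $n$ or on the functionals.*

*(a) The functionals are arbitrary and $\gamma=r\sigma/(d-1)$. In this case $e$ does not depend on $\alpha_1$.*

*(b) The functionals are arbitrary and $\gamma=2m/d$.*

*(c) The functionals are point values and $\gamma=m/d$.*

*Proof.* Constants here may depend on $R$ and $a$. In all cases we take $2n$ cubes $Q_i$ of side $\rho$ with disjoint interiors, and set
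$$e=\epsilon\sum_{i=1}^{2n}\xi_i\phi_{Q_i},\qquad \epsilon=a'\rho^r,\qquad \xi\in[-1,1]^{2n}. \tag{C.1}$$
A small constant $a'\le\frac16$ ensures that $\|e\|_{C^r}\le a$.

The vectors $\xi$ for which $e$ is annihilated form a nonempty compact convex set. At an extreme point of this set, at least $n$ coordinates equal $\pm1$. Otherwise more than $n$ coordinates would lie in $(-1,1)$. The $n$ homogeneous constraints would then have a nonzero solution supported on those coordinates, and we could move along it in both directions. In (a) and (b), we take $\xi$ to be an extreme point.

(a) Choose $Q_i\subset R$ with $\rho\asymp n^{-1/(d-1)}$, and regard $e$ as a function of $\alpha'$. After replacing $\xi$ by $-\xi$ if necessary, at least $n/2$ coordinates equal $-1$. Then $e=-\epsilon$ on a set $V\subset R$ with $|V|\gtrsim1$.

On $(0,\epsilon)\times V$, the function $f_0+e$ takes values in $(-\epsilon,0)$, where $p_{f_0}=0$. Since $c\gtrsim\alpha_1^\beta$, this set has probability $\gtrsim\epsilon^{1+\beta}$. By Hölder's inequality,
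$$\|p_{f_0+e}-p_{f_0}\|_q\gtrsim\epsilon^{1+\beta}\,\epsilon^{1/q-1}=\epsilon^\sigma\asymp n^{-r\sigma/(d-1)}.$$

(b) Take an integer $\nu\asymp n^{1/d}$ and $\rho=1/(4\nu)$. If $\nu/n^{1/d}$ is large enough, we can choose the cubes $Q_i\subset[0,1]\times R$ so that the first coordinates of their centers are multiples of $1/\nu$. Since $\epsilon\le1/(24\nu)$,
$$\cos\big(2\pi\nu(\alpha_1+z)\big)\ge\tfrac12,\qquad \alpha\in Q_i,\quad|z|\le\epsilon. \tag{C.2}$$
Test against $\psi(y)=-\cos(2\pi\nu y)$. By (C.2),
$$\sum_\pm\|p_{f_0\pm e}-p_{f_0}\|_1\ge\int_\Omega\big[\psi(\alpha_1+e)+\psi(\alpha_1-e)-2\psi(\alpha_1)\big]c\ \ge\ 2\pi^2\nu^2\int_\Omega e^2c .$$
We have $c\gtrsim1$, and $|e|=\epsilon$ on a set of measure $\gtrsim1$. The right-hand side is therefore $\gtrsim\nu^2\epsilon^2\asymp\nu^{-2m}$, and one of $\pm e$ has the required property.

(c) Use the cubes of (b). Set $\xi_i=1$ if the interior of $Q_i$ contains none of the points, and $\xi_i=0$ otherwise. At least $n$ coordinates equal $1$. Testing against $\sin(2\pi\nu y)$ and using (C.2) gives
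$$\|p_{f_0+e}-p_{f_0}\|_1\ge\pi\nu\int_\Omega e\,c. \tag{C.3}$$
The right-hand side is $\gtrsim\nu\epsilon\asymp\nu^{-m}$. $\square$

**Lower bounds in Theorem 5.1.** Run $A_N$ on $f_0$, and apply Lemma C.1 to the measurements it makes, with $R=[0,1]^{d-1}$ and $a=\frac12$. By induction on the measurements, the method makes the same choices and receives the same results for $f_0+e$. Its error on one of the two functions is thus at least $\frac12\|p_{f_0+e}-p_{f_0}\|_q$.

Cases (a) and (b) give the bound for **lin**. Cases (a) and (c) give the bound for **pts**. For **grid**, use (c), and apply (a) to the values at the points $(0,\alpha')$ with $\alpha'\in\Lambda^{d-1}$. There are at most $N^{(d-1)/d}$ such points. The resulting $e$ does not depend on $\alpha_1$, so it vanishes on all of $\Lambda^d$. This gives the lower bound $N^{-r\sigma/d}$. $\square$

**Proof of Theorem 5.2.** Fix pairwise disjoint cubes $R_1,R_2,\ldots\subset[0,1]^{d-1}$. Starting from $f_0$ and $N_0=1$, we construct functions $f_k$, sample sizes $N_k$, and numbers $\mu_k>0$.

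At stage $k$, use Theorem 4.2 to choose $0<a_k\le2^{-k-1}$ so small that $\|e\|_{C^r}\le a_k$ implies
$$\|p_{f_0+e}-p_{f_0}\|_q\le2^{-k-2}\mu_j\qquad\text{for all }1\le j<k.$$
Take $N_k\ge4N_{k-1}$, and collect the measurements that $A_{N_1},\dots,A_{N_k}$ make on $f_{k-1}$. There are at most $2N_k$ of them. For grids, their projections onto the face $\alpha_1=0$ number at most $2N_k^{(d-1)/d}$.

As above, Lemma C.1 with $R_k$ and $a_k$ provides a function $e_k$, annihilated by all these measurements, with
$$\mu_k:=\|p_{f_0+e_k}-p_{f_0}\|_q\ge K'(R_k,a_k)N_k^{-\gamma}\ge4t_{N_k}N_k^{-\gamma}.$$
The last inequality holds once $N_k$ is chosen large enough.

On $[0,1]\times R_k$ we have $f_{k-1}=f_0$. Hence $p_{f_{k-1}+e_k}-p_{f_{k-1}}=p_{f_0+e_k}-p_{f_0}$. We can therefore choose $f_k\in\{f_{k-1},f_{k-1}+e_k\}$ on which $A_{N_k}$ has error at least $\mu_k/2$.

The sequence $f_k$ converges in $C^r$ to some $f\in\mathcal F$. Each $e_j$ with $j>k$ is annihilated by the measurements that $A_{N_k}$ makes on $f_k$. These are continuous, so $A_{N_k}f=A_{N_k}f_k$. Finally,
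$$\|p_f-p_{f_k}\|_q\le\sum_{j>k}\mu_j\le\mu_k/4.$$
The error of $A_{N_k}$ on $f$ is thus at least $\mu_k/4\ge t_{N_k}N_k^{-\gamma}$. $\square$

## Appendix D. Proof of Theorem 6.1

We use three classical inequalities [11, 15]. Let $\bar X$ be the mean of $n$ independent copies of $X$. If $X$ takes values in $L^p$, $1\le p<\infty$, the type inequality gives
$$\mathbb E\|\bar X-\mathbb EX\|_p\le K_p\,n^{-1+1/\min\{p,2\}}\sup\|X\|_p. \tag{D.1}$$
If $X$ is real and $p\ge2$, Rosenthal's inequality gives
$$(\mathbb E|\bar X-\mathbb EX|^p)^{1/p}\le K_p\big[n^{-1/2}(\mathbb EX^2)^{1/2}+n^{1/p-1}(\mathbb E|X|^p)^{1/p}\big]. \tag{D.2}$$
For independent fair signs, Khintchine's inequality gives $\mathbb E|\sum\pm x_i|\gtrsim(\sum x_i^2)^{1/2}$.

### Step 1: the algorithm

Let $N$ be large, let $s$ be given by Algorithm 5.1, and let $W_k=S_kf-S_{k-1}f$. By (B.2),
$$f-s=\sum_{k>k_0}(1-\chi_k)W_k+\sum_{k>k_1}\chi_kW_k\qquad\text{in }C^2.$$
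For $j\ge1$, we split these terms into two groups of *pieces*, indexed by cells $Q$ of level $k$:

- The $j$-th *interior group* has $k=k_0+j$ and consists of the $2^{kd}$ pieces $\varphi_Q(1-\chi_k)W_k$.
- The $j$-th *boundary group* has $k=k_1+j$ and consists of the $O(2^{k(d-1)})$ pieces $\varphi_Q\chi_kW_k$ with $\varphi_Q\chi_k\not\equiv0$.

Order all pieces by increasing $k$. For a piece $e$, let $g$ be the sum of $s$ and all earlier pieces, and set $\Delta_e=p_{g+e}-p_g$. The functions $g+te$ are within $O(h)$ of $f$ in $C^2$, so they are regular and take values in $[-3,3]$. By telescoping and Theorem 4.2,
$$p_f=p_s+\sum_e\Delta_e\qquad\text{in }L^q.$$

The increment $\Delta_e$ is determined by $e$ and the restriction of $g$ to $\operatorname{supp}e$. This support meets $O(1)$ pieces of each level $l\le k$, and each piece is determined by $O(1)$ values of $f$. On a boundary piece of level $k$, all interior pieces of level $l<k$ vanish. So, in either $j$-th group, computing one $\Delta_e$ costs $O(j)$ evaluations beyond those used for $s$.

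Let $\tau=1/\max\{q,2\}$ and $n_j=\lfloor N'2^{-\tau j}\rfloor$. For a $j$-th group $\mathcal G$, let $X=|\mathcal G|\Delta_e$, with $e$ uniform in $\mathcal G$. We estimate $\mathbb EX=\sum_{e\in\mathcal G}\Delta_e$ by the mean of $n_j$ independent copies of $X$, or by zero if $n_j=0$. The algorithm returns $p_s$ plus all these estimates. The additional cost is $O(N'\sum_jj2^{-\tau j})$, which is at most $N/2$ for a suitable $N'\asymp N$.

### Step 2: the upper bound

Write $\tilde n_j=N2^{-\tau j}$.

For a boundary group, let $\rho=b2^{-j}$ and $p\in\{q,\max\{q,2\}\}$. Lemma A.2 gives $\|X\|_p\lesssim\rho^{r/p}$. By (D.1), and since $p\ge q$, the expected $L^q$ error is
$$O\big(\rho^{r/p}\,\tilde n_j^{-1+1/\min\{p,2\}}\big).$$
This also holds when $n_j=0$, because then $\tilde n_j\lesssim1$. Since $r/p>\tau/2$, the sum over $j$ is $O(N^{-\lambda/p-1+1/\min\{p,2\}})$. The better choice of $p$ gives $O(N^{-\theta})$.

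For an interior group, let $\rho=h2^{-j}$. Lemma A.2 gives $|X(y)|\lesssim\rho^{m-1}$. Since $|g-f|\lesssim\rho^r$, we can have $X(y)\ne0$ only if $|f-y|\lesssim\rho$ throughout the chosen cell. The density $p_f$ is bounded, by Lemma A.1, so this event has probability $O(\rho)$. By (D.2) with $p=1/\tau$, the expected $L^q$ error is
$$O\Big(\rho^{m-1}\big[(\rho/\tilde n_j)^{1/2}+\rho^\tau\tilde n_j^{\tau-1}\big]\Big).$$
This too holds when $n_j=0$, because $|\mathbb EX(y)|\lesssim\rho^m$. Both terms decay geometrically in $j$. Since $hN\gtrsim1$ and $\tau\le\frac12$, their sum over $j$ is $O(h^{m-1/2}N^{-1/2})$. This proves the upper bound.

### Step 3: a reduction for the lower bound

Suppose that $e_1,\dots,e_M$, with $M\ge2N$, have disjoint supports, and that $f_\xi=f_*+\sum\xi_ie_i\in\mathcal F$ for all $\xi\in\{0,1\}^M$. Let $\Delta_i=p_{f_*+e_i}-p_{f_*}$, so that $p_{f_\xi}=p_{f_*}+\sum\xi_i\Delta_i$. We claim that
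$$E_N^{\rm ran}\gtrsim\min_{|U|\ge M/2}\Big\|\Big(\sum_{i\in U}\Delta_i^2\Big)^{1/2}\Big\|_q. \tag{D.3}$$

Take $\xi$ uniformly at random. By Fubini's theorem, it suffices to bound the average error of a deterministic method. Each evaluation involves at most one $\xi_i$, which we reveal. Given the revealed coordinates, the remaining ones are independent and fair, and their index set $U$ has at least $M/2$ elements. The error then has the form $\|z+\frac12\sum_{i\in U}\pm\Delta_i\|_q$ with $z$ fixed. By symmetry and Minkowski's inequality, its mean is at least $\frac12\big\|\mathbb E|\sum_{i\in U}\pm\Delta_i|\big\|_q$. Khintchine's inequality gives (D.3).

For the interior exponent, take $f_*=f_0$ and the bumps $e_i=\epsilon\phi_{Q_i}$ from the proof of Lemma C.1(b), with $n=N$, $R=[0,1]^{d-1}$ and $a=\frac12$. Inequality (C.3) holds for a single bump and gives $\|\Delta_i\|_1\gtrsim\nu^{-m-d}$. At each $y$, only $O(\nu^{d-1})$ of the $\Delta_i$ are nonzero. By (D.3) and the Cauchy–Schwarz inequality,
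$$E_N^{\rm ran}\gtrsim\nu^{-(d-1)/2}\,N\,\nu^{-m-d}\asymp N^{-\frac12-\frac{2m-1}{2d}}.$$

### Step 4: a staircase with many heights

**Lemma D.1.** *Let $J\ge1$ and $M=2^{J(d-1)}$. There is a function $H$ on $[0,1]^{d-1}$, with $\|H\|_{C^r}\le\frac14$, that takes constant values $y_1,\dots,y_M$ on $M$ disjoint cubes of a common side $\rho\in[2^{-J}/6,2^{-J}]$, and satisfies*
$$\#\{(i,l):|y_i-y_l|\le2^{-Jr}\}\lesssim M\Gamma,\qquad \Gamma=\begin{cases}1,&\lambda>1,\\ J^{2r+1},&\lambda=1,\\ M^{1-\lambda},&\lambda<1.\end{cases}$$

*Proof.* Let $\eta_j=\frac14\min\{j,J+1-j\}^{-2}$ for $1\le j\le J$. Then $\sum\eta_j\le\pi^2/12<\frac56$.

Start with the unit cube. To obtain generation $j$, bisect each cube of generation $j-1$ along every axis, and shrink each part about its center by the factor $1-\eta_j$. The resulting side lies between $2^{-j}/6$ and $2^{-j}$.

For a cube $Q$ of generation $j$, choose a smooth $\zeta_Q$ that equals $1$ on $Q$, is supported in the interior of the unshrunk part, and satisfies $|D^l\zeta_Q|\lesssim(\eta_j2^{-j})^{-l}$ for $l\le r$. Set
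$$H=a\sum_{j=1}^J(\eta_j2^{-j})^r\sum_{Q\text{ of generation }j}Y_Q\,\zeta_Q,$$
where the $Y_Q$ are independent and uniform on $[0,1]$. The derivatives of $\zeta_Q$ vanish outside the collar removed in forming $Q$, and these collars are disjoint. Hence $\|H\|_{C^r}\le\frac14$ for a small constant $a$. Also, $H$ is constant on each cube of generation $J$.

Consider two such cubes whose ancestors first differ in generation $j$. Condition on all the variables except that of one of these two ancestors. This shows that the two heights are within $2^{-Jr}$ of each other with probability $O(\eta_j^{-r}2^{-(J-j)r})$. Each cube has at most $2^{(J-j+1)(d-1)}$ partners of this kind. The expected number of close pairs is therefore
$$O\Big(M+M\sum_{j=1}^J\eta_j^{-r}\,2^{(J-j)(d-1-r)}\Big).$$
If $r>d-1$, use $\eta_j^{-r}\lesssim(J+1-j)^{2r}$. If $r\le d-1$, use $\eta_j^{-r}\lesssim j^{2r}$. In each case the expectation is $O(M\Gamma)$, so some realization has the required property. $\square$

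### Step 5: the boundary lower bound

Choose the least $J$ with $M=2^{J(d-1)}\ge2N$, and let $Q_i$ be the cubes of Lemma D.1. If $q<2$, let $H$ be the function of that lemma. If $q\ge2$, take $H=0$ and $y_i=0$ instead. Set
$$f_*=\alpha_1+H(\alpha'),\qquad e_i=-\epsilon\phi_{Q_i}(\alpha'),\qquad \epsilon=a'\rho^r\asymp M^{-\lambda},$$
where $a'\le1$ is small enough that every $f_\xi$ lies in $\mathcal F$.

By (1.2), $\Delta_i\gtrsim1/M$ on the interval $I_i=(y_i-\epsilon,y_i)$. Let $U$ attain the minimum in (D.3), and let $\Phi=\sum_{i\in U}\mathbf 1_{I_i}$. Then
$$E_N^{\rm ran}\gtrsim M^{-1}\Big(\int\Phi^{q/2}\Big)^{1/q}.$$

If $q\ge2$, then $\Phi\ge M/2$ on an interval of length $\epsilon$. Hence $E_N^{\rm ran}\gtrsim M^{-1/2}\epsilon^{1/q}\asymp N^{-\theta}$.

If $q<2$, we have $\int\Phi\ge M\epsilon/2$. Since $\epsilon\le2^{-Jr}$, Lemma D.1 gives $\int\Phi^2\lesssim\epsilon M\Gamma$. By Hölder's inequality,
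$$\int\Phi^{q/2}\ge\Big(\int\Phi\Big)^{2-q/2}\Big(\int\Phi^2\Big)^{q/2-1}\gtrsim M\epsilon\,\Gamma^{q/2-1}.$$
Therefore
$$E_N^{\rm ran}\gtrsim M^{-1+(1-\lambda)/q}\,\Gamma^{1/2-1/q}.$$
The right-hand side has order $N^{-\theta}$ if $\lambda\ne1$, and order $N^{-\theta}$ divided by a power of $\log N$ if $\lambda=1$. $\square$
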